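# An elementary proof of the trade-off capacity regions of the degradable pure-loss bosonic channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wilde, Hayden, and Guha found two trade-off regions for the pure-loss bosonic channel under a mean photon-number constraint. One describes classical communication, quantum communication, and entanglement, and the other describes public communication, private communication, and secret key. They proved that both regions are achievable, and that both are optimal for transmissivity at least $1/2$ if a multimode minimum output entropy conjecture holds. That conjecture now follows from OpenAI's proof of the entropy photon-number inequality. Starting from the general coding theorems of Wilde and Hsieh, we prove the trade-off theorem without assuming the conjecture or using that inequality. The main step is a direct proof of the conjecture for finite-energy inputs to the pure-loss channel. It is a maximum principle on a finite-dimensional space and needs no penalty terms, Gibbs equations, or conformal mapping.

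## I. Introduction

In Shannon's theory of Gaussian channels [1], a sender with two tasks can do better by dividing her power between them than by dividing her time. Showing that nothing beats power sharing is the harder problem, because it requires a sharp lower bound on the entropy of a noisy signal. Bergmans obtained such a converse for the Gaussian broadcast channel from the entropy power inequality [2].

A quantum channel offers more tasks to trade against each other. Devetak and Shor treated simultaneous classical and quantum communication [3]. Wilde and Hsieh gave regularized formulas for two three-way trade-offs [4, 5]. The *quantum dynamic region* consists of the achievable net rates $(C,Q,E)$ of classical communication, quantum communication, and entanglement. The *private dynamic region* consists of the achievable net rates $(R,P,S)$ of public communication, private communication, and secret key. A negative rate means that the resource is consumed, and all communication is from sender to receiver.

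Wilde, Hayden, and Guha [6] studied these regions for the pure-loss channel $\mathcal N_\eta$ of transmissivity $\eta$, with at most $N_S$ input photons per use on average. Let
$$g(N)=(N+1)\ln(N+1)-N\ln N,$$
and measure all rates in nats. We prove their main theorem with its conjectural hypothesis removed.

**Theorem 1.** *Let $0\le\eta\le1$ and $0<N_S<\infty$. For each $\lambda\in[0,1]$, all triples satisfying*
$$
\begin{aligned}
C+2Q&\le g(\lambda N_S)+g(\eta N_S)-g((1-\eta)\lambda N_S),\\
Q+E&\le g(\eta\lambda N_S)-g((1-\eta)\lambda N_S),\\
C+Q+E&\le g(\eta N_S)-g((1-\eta)\lambda N_S)
\end{aligned}\tag{1}
$$
*are achievable, as are all triples satisfying*
$$
\begin{aligned}
R+P&\le g(\eta N_S),\\
P+S&\le g(\eta\lambda N_S)-g((1-\eta)\lambda N_S),\\
R+P+S&\le g(\eta N_S)-g((1-\eta)\lambda N_S).
\end{aligned}\tag{2}
$$
*If $\eta\ge1/2$, the unions of (1) and of (2) over $\lambda$ are the quantum dynamic and private dynamic capacity regions.*

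The converse in Ref. [6] assumes a conjecture of Guha, Shapiro, and Erkmen [7]: among inputs of given entropy, a product of identical thermal states minimizes the output entropy of $\mathcal N_\eta^{\otimes n}$. De Palma, Trevisan, and Giovannetti proved the case $n=1$ by bounding the rate at which loss removes entropy [8]. De Palma gave a short derivation of the converse from the conjecture, along with weaker unconditional outer bounds [9].

In 2026, OpenAI proved the entropy photon-number inequality for finite-energy inputs, which contains the conjecture for every $n$ [10]. To our knowledge, the existing routes to Theorem 1 all depend on that work. Gao and Adesso use its interpolation estimate for more general Gaussian channels [11]. The independent method of Beigi and Mehrabi covers additive noise and thermal attenuators in the heating range, but not pure loss [12].

The argument of Ref. [10] minimizes an entropy functional with four regularizing terms on Fock space. It derives Gibbs equations for the minimizers and shows that they converge to thermal states. Its central tool is a four-weight interpolation theorem, proved through a conformal mapping and a Stieltjes representation of an implicitly defined function. We borrow three ideas from that work: taking the second variation at an extremal counterexample, combining quadratic forms by parallel sums, and testing them on an operator that vanishes for thermal states.

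We need neither the regularization nor the interpolation theorem, and we never identify the extremal state. We maximize the violation of the $n$-mode version of the rate bound of Ref. [8], over states with a bounded number of photons. Loss preserves this finite-dimensional set. The decay rate of the entropy is an average of logarithms of eigenvalue ratios, and we split each logarithm at the logarithmic mean $\Lambda$ of the two eigenvalues:
$$\ln\frac pq=\ln\frac{\Lambda}{q}+\ln\frac p\Lambda .$$
The second variation controls the first part, and the Schwarz inequality controls the second. Together they contradict the first variation.

Section II recalls the general coding theorems. Section III proves achievability, then the entropy bound, and then the two converses. Section IV discusses the scope of the method.

## II. Review of the Dynamic Regions

Consider a channel with input $A$, output $B$, and environment $E$. Let $\{\mu(x,y),\rho_{xy}\}$ be a finite or countable ensemble of inputs, with classical labels $X$ and $Y$. Writing $H$ for von Neumann entropy, set
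$$
\begin{gathered}
h=H(B),\qquad h_A=H(A|X),\qquad h_B=H(B|X),\qquad h_E=H(E|X),\\
h_0=H(B|XY),\qquad \delta=H(B|XY)-H(E|XY).
\end{gathered}
$$
When their mutual and coherent informations are expanded into entropies, the inequalities of Wilde and Hsieh read
$$C+2Q\le h_A+h-h_E,\qquad Q+E\le h_B-h_E,\qquad C+Q+E\le h-h_E,\tag{3}$$
$$R+P\le h-h_0,\qquad P+S\le h_B-h_E-\delta,\qquad R+P+S\le h-h_E-\delta.\tag{4}$$

**Proposition 2** (Wilde and Hsieh [4, 5]).

*(i) For a finite-dimensional channel and a finite ensemble, every triple satisfying (3), respectively (4), is achievable.*

*(ii) Every triple achievable over $\mathcal N_\eta$ with photon budget $N_S$ is a limit of triples $T$ with the following property. For some $n$, the triple $nT$ satisfies (3), respectively (4), for an ensemble of inputs to $\mathcal N_\eta^{\otimes n}$ with mean photon number at most $nN_S$.*

Part (ii) is the general multi-letter converse. Its ensemble is generated by the code and therefore inherits the photon constraint. References [6] and [9] start from the same statement for bosonic channels. Proposition 2 is the only coding result that we import.

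We also use two standard facts about $n$ modes [13]. A state with mean photon number at most $nN$ has entropy at most $ng(N)$. Entropy is continuous in trace norm on any set of states with bounded mean photon number.

## III. Lossy Bosonic Channel

The channel $\mathcal N_\eta$ multiplies mean photon numbers by $\eta$ and displacements by $\sqrt\eta$. It sends coherent states to coherent states and thermal states to thermal states. Its complementary channel is $\mathcal N_{1-\eta}$, and $\mathcal N_\eta\circ\mathcal N_{\eta'}=\mathcal N_{\eta\eta'}$. For $\eta\ge1/2$ it is therefore degradable, with degrading map $\mathcal N_{(1-\eta)/\eta}$.

### A. Achievable Rate Regions

The Gaussian ensemble of Ref. [6] gives both regions at once.

**Proof of achievability in Theorem 1.** Let $x$ and $y$ be independent centered circular complex Gaussian variables with variances $(1-\lambda)N_S$ and $\lambda N_S$. Let $\rho_{xy}$ be the coherent state $|x+y\rangle$. The average input is thermal with $N_S$ photons, and the input given $x$ is a displacement of the thermal state with $\lambda N_S$ photons. Hence $h_0=\delta=0$ and
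$$h=g(\eta N_S),\quad h_A=g(\lambda N_S),\quad h_B=g(\eta\lambda N_S),\quad h_E=g((1-\eta)\lambda N_S).$$
These values turn (3) and (4) into (1) and (2).

It remains to reduce to Proposition 2(i). Round the real and imaginary parts of $x$ and $y$ toward zero on a large, fine, finite symmetric grid. The mean photon number is now strictly below $N_S$, and the inputs given $x$ are still displacements of a single state. Next truncate the finitely many coherent states at a high photon number. By continuity of entropy, these two steps change the six quantities arbitrarily little.

Take $m$ independent copies of the resulting ensemble. Test whether the total photon number is at most $mN_S$, and substitute the vacuum if it is not. The test succeeds with probability tending to one. By the gentle measurement lemma and the Fannes inequality [14], this operation changes the six quantities by $o(m)$.

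The restriction of $\mathcal N_\eta^{\otimes m}$ to at most $mN_S$ photons is a finite-dimensional channel, and all its inputs obey the constraint. Apply Proposition 2(i) to it, divide the rates by $m$, and take limits. ∎

### B. The Rate of Entropy Decay

We begin with two classical lemmas. For a state $\rho=\sum_jp_j|j\rangle\langle j|$ on a finite-dimensional space and $u\in[0,1]$, define
$$\Gamma_u(X;\rho)=\sum_{j,k}\frac{|X_{jk}|^2}{up_j+(1-u)p_k},$$
with the convention $0/0=0$.

**Lemma 3** (see Ref. [15]). *Every channel $\Phi$ on this space satisfies $\Gamma_u(\Phi(X);\Phi(\rho))\le\Gamma_u(X;\rho)$.*

**Proof.** Completing the square in each matrix entry gives
$$\Gamma_u(X;\rho)=\sup_Y\left\{2\operatorname{Re}\operatorname{Tr}Y^\dagger X-u\operatorname{Tr}\rho YY^\dagger-(1-u)\operatorname{Tr}\rho Y^\dagger Y\right\}.$$
Given $Y$ at the output, use $\Phi^\dagger(Y)$ at the input. Then apply the Schwarz inequality $\Phi^\dagger(Y)^\dagger\Phi^\dagger(Y)\le\Phi^\dagger(Y^\dagger Y)$ to $Y$ and to $Y^\dagger$. ∎

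Let $\Lambda(p,q)=(p-q)/(\ln p-\ln q)$, with $\Lambda(p,p)=p$. The function
$$w(u)=\frac12+\frac1\pi\arctan\left(\frac1\pi\ln\frac u{1-u}\right)$$
increases from $0$ to $1$ on $(0,1)$. The next identity is an integrated form of Schröder's integral for the reciprocal of the logarithm.

**Lemma 4.** *For $p,q>0$,*
$$\ln\frac p{\Lambda(p,q)}=\int_0^1w(u)\,\frac{p-q}{q+u(p-q)}\,du .$$

**Proof.** By homogeneity, take $q=1$ and $p=e^\omega$. After integration by parts and the substitution $\xi=\ln[u/(1-u)]$, the claim becomes
$$\ln\frac{e^\omega-1}{\omega}=\int_{-\infty}^\infty\ln\frac{1+e^{\xi+\omega}}{1+e^\xi}\,\frac{d\xi}{\pi^2+\xi^2}.$$
Both sides vanish at $\omega=0$. For $\omega\ne0$, equality of their derivatives reads
$$\frac1{1-e^{-\omega}}-\frac1\omega=\int_{-\infty}^\infty\frac{d\xi}{(1+e^{-\xi-\omega})(\pi^2+\xi^2)}.$$
This is the residue theorem for $1/[\zeta(1-e^{-\zeta-\omega})]$ on the strip $|\operatorname{Im}\zeta|\le\pi$, where the poles are $0$ and $-\omega$. ∎

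Now fix $n$ modes with annihilation operators $a_i$, and let $\hat N=\sum_ia_i^\dagger a_i$. For $\eta=e^{-t}$, the channel $\Phi_t=\mathcal N_\eta^{\otimes n}$ has the Kraus form
$$\Phi_t(X)=\sum_{m\in\mathbb N_0^n}\frac{(1-\eta)^{|m|}}{m!}\,\eta^{\hat N/2}a^mX(a^\dagger)^m\eta^{\hat N/2}.$$
The commutation relations give
$$\Phi_t(a_iX)=e^{t/2}a_i\Phi_t(X),\qquad \Phi_t([a_i,X])=e^{-t/2}[a_i,\Phi_t(X)].\tag{5}$$

Fix $K\ge1$, and let $\mathcal H_K$ be the subspace with at most $K$ photons in total. Call a state *regular* if its support is exactly $\mathcal H_K$. The Kraus form shows that $\rho_t=\Phi_t(\rho)$ is regular whenever $\rho$ is.

Diagonalize a regular $\rho$ as an operator on $\mathcal H_{K+1}$, and put $\tilde a_i=a_i-\operatorname{Tr}\rho a_i$. For a function $F(p,q)$, write
$$\langle F\rangle=\frac1n\sum_{i=1}^n\ \sum_{j,k:\ p_j>0}|\langle j|\tilde a_i|k\rangle|^2F(p_j,p_k).$$
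If $F$ carries a factor $q$, the terms with $q=0$ are taken to be zero. We write $\langle F\rangle_t$ for the same expression formed from $\rho_t$.

Let $M=\langle q\rangle=n^{-1}\sum_i\operatorname{Tr}\rho\,\tilde a_i^\dagger\tilde a_i$ be the centered photon number per mode. The commutation relations and the scaling of moments under loss give
$$\langle p-q\rangle_t=1,\qquad\langle q\rangle_t=e^{-t}M.\tag{6}$$
By (5), for every $N\ge0$,
$$\Phi_t\big(\tilde a_i\rho+N[a_i,\rho]\big)=e^{t/2}\big(\tilde a_i\rho_t+e^{-t}N[a_i,\rho_t]\big),\tag{7}$$
where $\tilde a_i$ on the right is centered with respect to $\rho_t$.

The decay rate of the entropy per mode is
$$
J(\rho)=-\frac1n\frac d{dt}H(\rho_t)\Big|_{t=0}
=\frac1n\Big[\sum_i\operatorname{Tr}(a_i\rho a_i^\dagger\ln\rho)-\operatorname{Tr}(\hat N\rho\ln\rho)\Big]
=\Big\langle q\ln\frac pq\Big\rangle .\tag{8}
$$
Centering does not affect the last expression, because it only changes terms with $j=k$. Since $q\ln(p/q)\le p-q$, with equality only if $p=q$, equation (6) gives $J<1$.

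A thermal state with $N$ photons per mode has decay rate $N\beta$, where $\beta=g'(N)=\ln(1+1/N)$. Accordingly, define $f$ by $f(g(N))=N\beta$ and $f(0)=0$. Then
$$f'(g(N))=1-\frac1{(N+1)\beta}.\tag{9}$$
The quantity $(N+1)\beta=\int_0^1\frac{N+1}{N+u}\,du$ exceeds $1$ and is strictly decreasing in $N$. Thus $0<f'<1$, and $f$ is a strictly concave increasing bijection from $[0,\infty)$ onto $[0,1)$.

**Proposition 5.** *Every regular state satisfies $J(\rho)\le f(H(\rho)/n)$.*

**Proof.** Suppose that the inequality fails for some regular state.

*Step 1: The largest violation occurs at a regular state.* Use the trace formula in (8) to extend $J$ to all states on $\mathcal H_K$, allowing the value $-\infty$. The extension is upper semicontinuous. Indeed, $\operatorname{Tr}(a_i\rho a_i^\dagger\ln\rho)$ is the infimum over $\epsilon>0$ of the continuous functions $\operatorname{Tr}(a_i\rho a_i^\dagger\ln(\rho+\epsilon))$. Hence $J-f(H/n)$ attains a positive maximum, say at $\rho$.

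Because $J(\rho)$ is finite, the support $V$ of $\rho$ is invariant under every $a_i$. Applying annihilation operators to a vector of $V$ for as long as the result can be kept nonzero shows that $V$ contains the vacuum. The vacuum state has $J=f(0)=0$, so $\rho$ is not pure. Put
$$c=f'(H(\rho)/n)\in(0,1).$$
Since $f$ lies below its tangent line, $\rho$ also maximizes $nJ-cH$.

Suppose that $V\ne\mathcal H_K$. Start with a vector of $\mathcal H_K$ outside $V$ and apply annihilation operators for as long as the result can be kept outside $V$. Removing its component in $V$ and normalizing gives a unit vector $\psi\perp V$ with $a_i\psi\in V$ for all $i$. It is orthogonal to the vacuum, so $\langle\psi|\hat N|\psi\rangle\ge1$.

Replace $\rho$ by $(1-\epsilon)\rho+\epsilon|\psi\rangle\langle\psi|$. The operators $a_i\rho a_i^\dagger$ remain supported on $V$, so the sum over $i$ in (8) changes by $O(\epsilon)$. Therefore $nJ-cH$ changes by
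$$\big(\langle\psi|\hat N|\psi\rangle-c\big)\,\epsilon\ln(1/\epsilon)+O(\epsilon),$$
which is positive for small $\epsilon$. This contradicts maximality, so $\rho$ is regular.

*Step 2: The first variation.* Since $0<J(\rho)<1$, we can fix $N>0$ by the condition
$$J(\rho)=N\beta,\qquad\beta=\ln(1+1/N).$$
Put $c_0=f'(g(N))$. The assumed violation says that $g(N)>H(\rho)/n$, so $c_0<c$.

A dot will denote the derivative along $\rho_t$ at $t=0$. Maximality of $nJ-cH$ gives $\dot J+cJ\le0$. By (9),
$$\dot J+J\le(1-c)J<(1-c_0)J=\frac N{N+1}.\tag{10}$$

We will prove the opposite inequality. Write $\Lambda=\Lambda(p,q)$ and split
$$J=J_1+J_2,\qquad J_1=\Big\langle q\ln\frac\Lambda q\Big\rangle,\qquad J_2=\Big\langle q\ln\frac p\Lambda\Big\rangle .$$
Every bracket that we differentiate carries a factor $q$ and thus involves only $\mathcal H_K$. It is a quadratic form in an analytic function of the commuting positive definite maps $X\mapsto\rho_tX$ and $X\mapsto X\rho_t$. In particular, it is smooth in $t$.

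*Step 3: The second variation controls $J_1$.* For an operator $X$ on $\mathcal H_K$, let
$$\Gamma_\Lambda(X;\rho)=\sum_{j,k}\frac{|X_{jk}|^2}{\Lambda(p_j,p_k)}.$$
If $X$ is Hermitian and traceless, the second derivative of $H(\rho+\epsilon X)$ at $\epsilon=0$ is $-\Gamma_\Lambda(X;\rho)$. Apply this also to $\rho_t+\epsilon\Phi_t(X)$, and recall that $nJ=-\dot H$. The second-order condition for the maximum of $nJ-cH$ becomes
$$\frac d{dt}\Big[e^{ct}\,\Gamma_\Lambda(\Phi_t(X);\rho_t)\Big]_{t=0}\le0.\tag{11}$$
By symmetry of $\Lambda$, we have $\Gamma_\Lambda(X_1+iX_2)=\Gamma_\Lambda(X_1)+\Gamma_\Lambda(X_2)$ for Hermitian $X_1,X_2$. So (11) holds for all traceless $X$.

Fix $s>0$. Split the traceless operator $\tilde a_i\rho$ as $X_i'+X_i''$, multiplying its entries by $q/(q+s\Lambda)$ and $s\Lambda/(q+s\Lambda)$, respectively. These factors are constant on the diagonal, so both parts are traceless. Use (7) with $N=0$, and apply the inequality $|x+y|^2/(\alpha+\gamma)\le|x|^2/\alpha+|y|^2/\gamma$ to each entry in an eigenbasis of $\rho_t$. This gives
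$$
ne^t\Big\langle\frac{q^2}{q+se^{-ct}\Lambda}\Big\rangle_t
\le\sum_i\Big[\Gamma_0(\Phi_t(X_i');\rho_t)+\frac{e^{ct}}s\,\Gamma_\Lambda(\Phi_t(X_i'');\rho_t)\Big],
$$
with equality at $t=0$. By Lemma 3 and (11), the left side has nonpositive derivative at $t=0$.

Now put $b=e^{-ct}\Lambda$ in the identity
$$q\ln\frac bq=\int_0^\infty\Big(\frac q{1+s}-\frac{q^2}{q+sb}\Big)\frac{ds}s .$$
The integrand equals $q(b-q)/[(1+s)(q+sb)]$. Its bracket and the $t$-derivative of its bracket are therefore $O((1+s)^{-2})$, and we may differentiate under the integral. Since $e^t\langle q\rangle_t=M$ is constant, the function
$$e^t\Big\langle q\ln\frac{e^{-ct}\Lambda}q\Big\rangle_t=e^tJ_1(\rho_t)-ctM$$
has nonnegative derivative at $t=0$. Thus
$$\dot J_1+J_1\ge cM\ge c_0M.\tag{12}$$

*Step 4: The Schwarz inequality controls $J_2$.* This step is analogous to the data-processing proof of the quantum Stam inequality [16]. For $0<u<1$, define
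$$
y_u=\Big\langle\frac{q(p-q)}{q+u(p-q)}\Big\rangle,\qquad
\varphi_u=u\Big\langle\frac{[q-N(p-q)]^2}{q+u(p-q)}\Big\rangle,\qquad
z_u=\frac N{N+u}.
$$
Direct integration gives $J=\int_0^1y_u\,du$, and Lemma 4 gives $J_2=\int_0^1w\,y_u\,du$. The function $\varphi_u$ is nonnegative and nondecreasing in $u$, because $u/[q+u(p-q)]$ is.

With $d=p-q$, we have the polynomial identity
$$(N+u)^2qd+u(q-Nd)^2=(q+ud)(N^2d+uq).$$
Dividing by $q+ud$ and using (6) yields
$$(N+u)^2y_u=N^2+uM-\varphi_u.\tag{13}$$

Observe that $\varphi_u=(u/n)\sum_i\Gamma_u(\tilde a_i\rho+N[a_i,\rho];\rho)$. By (7) and Lemma 3 on $\mathcal H_{K+1}$, the corresponding quantity for the pair $(\rho_t,e^{-t}N)$ is at most $e^{-t}\varphi_u$. Identity (13) for that pair then gives
$$e^ty_u(\rho_t)\ge\frac{e^{-t}N^2+uM-\varphi_u}{(e^{-t}N+u)^2},$$
with equality at $t=0$. Differentiating, we obtain $\dot y_u+y_u\ge2z_uy_u-z_u^2$. Integration against $w$ gives
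$$\dot J_2+J_2\ge\int_0^1w\,z_u^2\,du+2\int_0^1w\,z_u(y_u-z_u)\,du.\tag{14}$$

*Step 5: Adding the two bounds.* Put $\kappa=1/\beta-N$ and $\Delta=M-N$. By (9), $c_0=(1-\kappa)/(N+1)$. Lemma 4 at $(p,q)=(N+1,N)$ states that $\int_0^1w\,du/(N+u)=\ln[(N+1)\beta]$. Differentiating this identity in $N$ gives
$$\int_0^1\frac{w\,du}{(N+u)^2}=\frac\kappa{N(N+1)}.\tag{15}$$
Hence $c_0N+\int_0^1wz_u^2\,du=N/(N+1)$, and the sum of (12) and (14) is
$$\dot J+J\ge\frac N{N+1}+\Xi,\qquad\Xi=c_0\Delta+2\int_0^1w\,z_u(y_u-z_u)\,du .$$
To contradict (10), it remains to show that $\Xi\ge0$.

By (13), $y_u-z_u=(u\Delta-\varphi_u)/(N+u)^2$. Substitute $v=N(1-u)/(N+u)$, which reverses the interval $[0,1]$ and satisfies
$$|dv|=\frac{N(N+1)}{(N+u)^2}\,du,\qquad z_u=\frac{N+v}{N+1},\qquad u=\frac{N(1-v)}{N+v}.$$
All remaining integrals are over $[0,1]$. Equation (15) becomes $\int w\,dv=\kappa$, so $0<\kappa<1$. Our choice of $N$ says that $\int(y_u-z_u)\,du=0$, which becomes
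$$\int\varphi\,dv=\Delta\int u\,dv=\Delta N\beta(1-\kappa).\tag{16}$$
In particular, $\Delta\ge0$. The same substitution gives
$$N(N+1)^2\,\Xi=N(N+1)(1-\kappa)\Delta+N\Delta\int2(1-v)w\,dv-\int2(N+v)w\varphi\,dv.\tag{17}$$

Both $w$ and $\varphi$ are nonnegative and nonincreasing as functions of $v$. For any function $\chi$ with these two properties,
$$\int2v\,w\chi\,dv=\iint(w\chi)(\max\{v,v'\})\,dv\,dv'\le\int w\,dv\int\chi\,dv=\kappa\int\chi\,dv.$$
Taking $\chi=1$ gives $\int2(1-v)w\,dv\ge\kappa$. Taking $\chi=\varphi$, and using $w\le1$ and (16), gives
$$\int2(N+v)w\varphi\,dv\le(2N+\kappa)\int\varphi\,dv=N\Delta(1-\kappa)(1+N\beta).$$
Inserting both estimates in (17), we find
$$(N+1)^2\,\Xi\ge\Delta\big[\kappa-(1-\kappa)N(\beta-1)\big].$$
If $\beta\le1$, the square bracket is positive. If $\beta>1$, it is at least $\kappa-N(\beta-1)=1/\beta-N\beta$. This is nonnegative because
$$1/N=e^\beta-1\ge\beta+\beta^2/2+\beta^3/6\ge\beta^2.$$
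Thus $\Xi\ge0$, which contradicts (10). ∎

### C. Minimum Output Entropy

We integrate Proposition 5 for a whole ensemble at once. An ensemble with one member gives the conjecture of Ref. [7] for finite-energy states.

**Theorem 6.** *Let $\{\mu(x),\rho_x\}$ be a finite or countable ensemble of $n$-mode states with finite mean photon number. Define $N$ by $\sum_x\mu(x)H(\rho_x)=ng(N)$. Then, for $0\le\eta\le1$,*
$$\sum_x\mu(x)H\big(\mathcal N_\eta^{\otimes n}(\rho_x)\big)\ge ng(\eta N).$$

**Proof.** The case $\eta=0$ is trivial. Suppose first that the ensemble is finite and that its states are regular for a common $K$. Define $N(t)>0$ by $ng(N(t))=\sum_x\mu(x)H(\Phi_t(\rho_x))$. Proposition 5 and the concavity of $f$ give
$$-g'(N(t))\,N'(t)=\sum_x\mu(x)J(\Phi_t(\rho_x))\le f\big(g(N(t))\big)=g'(N(t))\,N(t).$$
Hence $N(t)\ge e^{-t}N$, as claimed.

For a general finite ensemble, compress each state to $\mathcal H_K$, normalize it, and mix in the maximally mixed state on $\mathcal H_K$ with weight $1/K$. As $K\to\infty$, these regular states converge in trace norm and have bounded mean photon number. Their input and output entropies therefore converge.

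For a countable ensemble, keep the first $m$ members, renormalize $\mu$, and let $m\to\infty$. Both average entropies converge, since they are given by convergent series of nonnegative terms. ∎

### D. Converse for the Quantum Dynamic Region

The remaining deductions follow Refs. [6, 7], in the averaged form used in Theorem 11 of Ref. [9].

**Proof of the converse for (1).** Let $\eta\ge1/2$, and take an ensemble as in Proposition 2(ii). Concavity of entropy and the photon constraint give
$$0\le h_B\le h\le ng(\eta N_S).\tag{18}$$
So there is a $\lambda\in[0,1]$ with
$$h_B=ng(\eta\lambda N_S).\tag{19}$$

Write $h_A=ng(N')$. Theorem 6 gives $h_B\ge ng(\eta N')$, so $N'\le\lambda N_S$. Apply Theorem 6 again, now to the receiver's states and the degrading map $\mathcal N_{(1-\eta)/\eta}$. The two applications yield
$$h_A\le ng(\lambda N_S),\qquad h_E\ge ng((1-\eta)\lambda N_S).\tag{20}$$
Substituting (18)–(20) in (3) and dividing by $n$ gives (1). The union of these regions is closed because $\lambda$ ranges over a compact interval. It therefore contains every achievable triple. ∎

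If $\eta<1/2$, one can instead define $\lambda$ by $h_E=ng((1-\eta)\lambda N_S)$. Theorem 6 still gives $h_A\le ng(\lambda N_S)$, so the first and third inequalities of (1) remain necessary. At $Q=0$, these are the inequalities used in Ref. [6] for classical communication with limited entanglement assistance.

### E. Converse for the Private Dynamic Region

**Proof of the converse for (2).** Let $\eta\ge1/2$. The bounds (18)–(20) apply unchanged, and $h_0\ge0$. By (4), it suffices to show that $\delta\ge0$.

Decompose each $\rho_{xy}$ into its eigenvectors. Since the channel is degradable, the Holevo information of this decomposition is at least as large at $B$ as at $E$. Each pure input gives $B$ and $E$ equal entropies. Thus $\rho_{xy}$ gives $B$ at least as much entropy as $E$, and averaging over $x,y$ gives $\delta\ge0$.

The union of the regions (2) is closed for the same reason as before. This completes the proof of Theorem 1. ∎

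## IV. Conclusion

We have shown that photon-number sharing attains both dynamic capacity regions of the pure-loss channel for $\eta\ge1/2$, under a mean photon-number constraint. The entropy bound behind the converse comes from the first and second derivative tests at a finite-dimensional maximum, together with the Schwarz inequality and one classical integral.

The argument relies on the vacuum environment, which never adds photons and so preserves $\mathcal H_K$. It does not recover the full two-input inequality of Ref. [10], and it does not treat the thermal-noise or amplifying channels also studied in Ref. [6]. It would be interesting to know whether splitting the entropy production at the logarithmic mean also shortens the proofs for those channels.
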